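\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OBJ}{\mathrm{OBJ}}

\title{\textbf{Learning-augmented online caching:\\ a short proof of the square-root bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

A storage system keeps up to $k$ pages in a fast cache. A request for any other page is a \textit{cache miss}. The page must then be loaded, and if there is no room, an \textit{eviction strategy} chooses a page to discard. When all requests are known in advance, the fewest misses are obtained by discarding the page that is needed last \cite{Belady}. An online strategy is judged by its \textit{competitive ratio}, the worst-case factor by which its expected number of misses exceeds this optimum. The best possible ratio is $k$ for deterministic strategies \cite{ST} and $\Theta(\log k)$ for randomized ones \cite{Marker}.

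In the \textit{learning-augmented} model of Lykouris and Vassilvitskii \cite{LV}, every request carries a prediction of when the same page will be requested again. The ratio is then studied as a function of $\eta/\OPT$, where $\eta$ is the total absolute error of the predictions and $\OPT$ is the optimal number of misses. Skachkov, Ponomaryov, Dorn and Demin \cite{Source} designed the \textsc{AlternatingOracle} algorithm for this model. Their main theorem bounds its ratio by $O(1+\sqrt{\eta/(k\cdot\OPT)})$. We give a short, self-contained proof of that theorem, for the same algorithm and with smaller constants.

Section~\ref{Sect:Background} surveys earlier bounds, and Section~\ref{Sect:Contribution} compares our argument with the existing ones. Section~\ref{Sect:Statement} fixes the notation, and Section~\ref{Sect:Alg} states the algorithm and the theorem. The proof occupies Sections~\ref{Sect:Witnesses} and~\ref{Sect:UpperBound}. Section~\ref{Sect:Conclusion} lists open questions.

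\section{Related Work}\label{Sect:Background}

The first guarantees in this model, due to Lykouris and Vassilvitskii \cite{LV} and to Rohatgi \cite{Rohatgi}, were respectively
$$
O\Big(1+\min\Big\{\log k,\sqrt{\frac{\eta}{\OPT}}\Big\}\Big)
\qquad\text{and}\qquad
O\Big(1+\min\Big\{\log k,\frac{\log k}{k}\frac{\eta}{\OPT}\Big\}\Big).
$$
Both analyses follow \textit{chains} of evictions, in which the return of one evicted page causes the next eviction. Wei \cite{Wei} studied \textsc{BlindOracle}, which applies Belady's rule to the predictions. By maintaining a matching between its cache and the optimal cache, he obtained the ratio
$$
O\Big(1+\frac1k\frac{\eta}{\OPT}\Big).
$$

For \textsc{AlternatingOracle} with $k\ge 10$, Lemma~7.3 of \cite{Source} bounds the expected number of misses by
\begin{equation}\label{eq:old}
\max\Big\{230\cdot\OPT+60\sqrt{\frac{60\,\eta\cdot\OPT}{k}},\ C\Big\},
\end{equation}
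where $C$ is an absolute constant. This is the quantitative form of their Theorem~5.1, whose statement leaves the constant term of the ratio implicit. The proof builds an eviction graph through a case analysis of Wei's matching, and then colors its edges with the help of a second matching of ``reservations'' (Lemmas~6.4, 6.6 and~6.8). It continues with a quadratic lower bound on the error of each color class (Lemma~7.1) and a Chernoff-based limit theorem for sums of random length (Lemma~7.2). We know of no other proof of the theorem.

The same authors have since found a different algorithm with ratio
$$
1+O\Big(\min\Big\{\frac{\eta}{\OPT},\ 1+\ln\Big(1+\frac1k\frac{\eta}{\OPT}\Big),\ \ln k\Big\}\Big),
$$
together with a matching lower bound \cite{Optimal}. This guarantee is stronger, but it does not apply to \textsc{AlternatingOracle}. Its logarithmic term comes from a subroutine, \textsc{RankOracle}, whose analysis uses phases, a weighted-median halving argument, and a separate count for each of three sampling rules.

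\section{Our Contribution}\label{Sect:Contribution}

We prove that \textsc{AlternatingOracle} has competitive ratio at most
$$
13+17\sqrt{\frac1k\frac{\eta}{\OPT}}
$$
for every $k\ge1$. This implies \eqref{eq:old}, and the proof invokes no earlier result.

The simplification comes from three changes. First, one greedy assignment (Lemma~\ref{Lemma_Witness}) replaces the eviction graph, both matchings and the coloring. It rests on the fact that the two caches have equal size, and it never uses Belady's rule. Second, packing disjoint intervals into a window replaces the quadratic estimate along a chain and the optimization over chains. Third, we add up the ranks of the randomly evicted pages, so that linearity of expectation replaces the limit theorem.

Several ingredients come from earlier work. From \cite{Source} we take the grouping of evictions into triples, the comparison of evicted pages with a page that stays in the cache (in their Lemma~7.1), and the bound on the rank of a random page (in their Lemma~7.3). Our witnesses play the role of their reserved vertices, and we choose them by the textbook greedy rule for interval partitioning. Counting the errors above a threshold, and charging random evictions to a window around a prediction, also appear in the analysis of \textsc{RankOracle} \cite[Lemma~3.2]{Optimal}, with the threshold $k/2$.

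\section{Problem statement}\label{Sect:Statement}

We follow the model and notation of \cite{Source}. At time $t=1,\ldots,T$ an algorithm receives a page $\sigma(t)$ and a real number $\omega(t)$. The latter predicts $\nu(t)$, the time of the next request for $\sigma(t)$, where $\nu(t)=T+1$ if there is none. The errors are
$$
\eta(t):=|\nu(t)-\omega(t)|,\qquad \eta:=\sum_{t=1}^T\eta(t).
$$
The input $(\sigma,\omega)$ is fixed in advance, and expectations refer to the random choices of the algorithm.

Every cache starts empty. On a miss the requested page is loaded, and one page is evicted if the cache already holds $k$ pages. We write $\OBJ_\Q$ for the number of misses of an algorithm $\Q$. Throughout, $\A$ is a fixed optimal offline algorithm and $\OPT:=\OBJ_\A$.

A cached page is identified with its \textit{index}, the time of its latest request. Let $\I_\Q(t)$ be the set of indices in the cache of $\Q$ after request $t$. An index $i$ enters this set at time $i$ and leaves it for good at time $\nu(i)$, or earlier if $\Q$ evicts it. The size of $\I_\Q(t)$ is the same for all $\Q$, namely the minimum of $k$ and the number of distinct pages requested so far.

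\section{Algorithm}\label{Sect:Alg}

The algorithm of \cite{Source} uses three strategies for choosing an index to evict at time $t$. Ties may be broken by any fixed rule.
\begin{itemize}
    \item \textsc{BlindOracle} chooses a cached index with the largest prediction.
    \item \textsc{RandomAlg} chooses one of the $k$ cached indices uniformly at random.
    \item \textsc{Corrector} chooses a cached index with the smallest prediction if that prediction is less than $t$, and one with the largest prediction otherwise. In both cases the eviction is attributed to \textsc{Corrector}.
\end{itemize}
Along each chain of evictions the strategies are applied in cyclic order (Algorithm~\ref{alg:AlternatingOracle}).

\begin{algorithm}[h]
\caption{\textsc{AlternatingOracle} \cite{Source}, on a miss at time $t$ with a full cache}
\label{alg:AlternatingOracle}
\begin{algorithmic}[1]
\IF{$\sigma(t)$ is a new page, or its latest eviction was by \textsc{Corrector}}
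\STATE evict by \textsc{BlindOracle}
\ELSIF{the latest eviction of $\sigma(t)$ was by \textsc{BlindOracle}}
\STATE evict by \textsc{RandomAlg}
\ELSE
\STATE evict by \textsc{Corrector}
\ENDIF
\end{algorithmic}
\end{algorithm}

From now on $\B$ denotes \textsc{AlternatingOracle}.

\begin{theorem}\label{Theorem_Main}
For every $k\ge1$ and every input,
$$
\E[\OBJ_\B]\le 13\cdot\OPT+17\sqrt{\frac{\eta\cdot\OPT}{k}}.
$$
\end{theorem}

The plan is to charge each random eviction, with at most $2\cdot\OPT$ exceptions, to an index that $\A$ has evicted and $\B$ still holds (Lemma~\ref{Lemma_Witness}). Unless a neighboring eviction in the chain removes an index with a large error, the randomly evicted page is absent only within a window around the prediction of the charged index (Lemma~\ref{Lemma_Window}). A random page stays absent for at least $k/2$ steps on average, so few such absences fit into one window (Lemma~\ref{Lemma_Count}).

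\section{Witnesses}\label{Sect:Witnesses}

Fix a run of $\B$, and suppose that \textsc{RandomAlg} evicts an index $c$ at time $t_2$. Then $t_2=\nu(l)$ for an index $l$ that \textsc{BlindOracle} evicted at a time $t_1<t_2$. Put $t_3:=\nu(c)$. If $t_3\le T$, then \textsc{Corrector} evicts some index $r$ at time $t_3$. We call $(l,c,r)$ a \textit{triple}, with $r$ omitted when $t_3=T+1$, and we call $[t_1,t_3)$ its \textit{span}.

There is one triple for each random eviction. Distinct triples share no index, since an index is evicted at most once and any eviction of a triple determines the others.

Let $D$ be the set of indices evicted by $\A$, so that $|D|\le\OPT$.

\begin{lemma}\label{Lemma_Witness}
In every run, all but at most $2\cdot\OPT$ triples can be assigned a \emph{witness} in $D$ so that:
\begin{enumerate}
    \item[(i)] triples with the same witness have disjoint spans;
    \item[(ii)] if a triple has witness $a$, then $t_3\le T$, and $a$ lies in both $\I_\B(t_1-1)$ and $\I_\B(t_3-1)$.
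\end{enumerate}
\end{lemma}

\begin{proof}
Discard the triples with $l\in D$ or $c\in D$; there are at most $|D|$ of them. At each time $t$ in its span, a remaining triple has an index in $\I_\A(t)\setminus\I_\B(t)$, namely $l$ if $t<t_2$ and $c$ otherwise. Hence the number of remaining triples whose span contains $t$ is at most
\begin{equation}\label{eq:balance}
|\I_\A(t)\setminus\I_\B(t)|=|\I_\B(t)\setminus\I_\A(t)|.
\end{equation}

Process the remaining triples in increasing order of $t_1$. Give each one a witness $a\in\I_\B(t_1)\setminus\I_\A(t_1)\subseteq D$ that was not given to any earlier triple whose span contains $t_1$. The bound \eqref{eq:balance} at $t=t_1$ counts the current triple as well, so such a witness exists. This ensures~(i).

Finally, for each witness, discard the last triple that received it. This removes at most $|D|$ further triples. A surviving triple with witness $a$ is followed by another triple that received $a$, starting at a time $t_1'$ with $t_3\le t_1'\le T$. As $a\in\I_\B(t_1')$, we have $a\in\I_\B(t)$ whenever $a\le t\le t_1'$. Moreover $a<t_1$, because $t_1\in\I_\A(t_1)$. This gives~(ii).
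\end{proof}

\section{Alternating Strategies}\label{Sect:UpperBound}

The two deterministic evictions of a triple determine where in time the random one can lie.

\begin{lemma}\label{Lemma_Window}
If a triple $(l,c,r)$ has witness $a$, then
$$
\omega(a)-\eta(l)\le t_2<t_3\le\omega(a)+\eta(r).
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{Lemma_Witness}(ii), the index $a$ was a candidate for eviction at times $t_1$ and $t_3$. Since \textsc{BlindOracle} chose $l$, we have $\omega(a)\le\omega(l)\le\nu(l)+\eta(l)=t_2+\eta(l)$. The upper bound on $t_3$ is immediate if $\omega(a)\ge t_3$. Otherwise \textsc{Corrector} chose an index with the smallest prediction, so $t_3<\nu(r)\le\omega(r)+\eta(r)\le\omega(a)+\eta(r)$.
\end{proof}

For $\Delta\ge0$, let $N(\Delta)$ be the number of indices $i$ with $\eta(i)>\Delta$.

\begin{lemma}\label{Lemma_Count}
For every $\Delta\ge0$,
$$
\E[\OBJ_\B]\le\Big(13+\frac{12\Delta}{k}\Big)\OPT+6N(\Delta).
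$$
\end{lemma}

\begin{proof}
Let $R$ be the number of triples. At most $\OPT$ misses of $\B$ are first requests for a page, since $\A$ misses on these too. Every other miss is the return of a page evicted by one of the three strategies, so it occurs at time $\nu(l)$, $\nu(c)$ or $\nu(r)$ for some triple. Thus
\begin{equation}\label{eq:cost}
\OBJ_\B\le\OPT+3R.
\end{equation}

For each triple, sort the $k$ indices of $\I_\B(t_2-1)$ by increasing $\nu$, breaking ties by index. The position $q\in\{1,\ldots,k\}$ of $c$ in this list is the \textit{rank} of the triple. Let $S$ be the sum of the ranks of all triples. The run before any given time determines whether \textsc{RandomAlg} is called at that time. If it is, the resulting rank is conditionally uniform on $\{1,\ldots,k\}$. Summing over all times gives
\begin{equation}\label{eq:mean}
\E[S]=\frac{k+1}{2}\,\E[R].
\end{equation}

Call a triple \textit{good} if it has a witness and $\eta(l),\eta(r)\le\Delta$. A good triple has $t_3\le T$, so the first $q$ pages of its list are all requested during $(t_2,t_3]$, and $q\le t_3-t_2$. By Lemmas~\ref{Lemma_Witness}(i) and~\ref{Lemma_Window}, the intervals $[t_2,t_3)$ of the good triples with witness $a$ are disjoint and lie in $[\omega(a)-\Delta,\,\omega(a)+\Delta]$. The ranks of these triples therefore sum to at most $2\Delta$.

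There are at most $\OPT$ witnesses. At most $2\cdot\OPT+N(\Delta)$ triples are not good, and each has rank at most $k$. Hence, in every run,
$$
S\le 2\Delta\cdot\OPT+k\big(2\cdot\OPT+N(\Delta)\big).
$$
By \eqref{eq:mean}, $\E[R]\le\frac2k\E[S]\le(4+4\Delta/k)\OPT+2N(\Delta)$. The lemma now follows from \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem_Main}]
If $\eta=0$, apply Lemma~\ref{Lemma_Count} with $\Delta=0$. Otherwise take $\Delta=\sqrt{k\eta/(2\cdot\OPT)}$. Since $N(\Delta)\le\eta/\Delta$,
$$
\E[\OBJ_\B]\le13\cdot\OPT+\frac{12\Delta\cdot\OPT}{k}+\frac{6\eta}{\Delta}
=13\cdot\OPT+12\sqrt2\,\sqrt{\frac{\eta\cdot\OPT}{k}},
$$
and $12\sqrt2<17$.
\end{proof}

\section{Conclusion}\label{Sect:Conclusion}

The square-root bound for \textsc{AlternatingOracle} follows from a greedy choice of witnesses and a packing of intervals. Lemma~\ref{Lemma_Count} also gives more than the theorem states. For example, the ratio is constant whenever all but $O(\OPT)$ predictions have error $O(k)$, however large the remaining errors are.

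We leave two questions open:
\begin{itemize}
    \item How far can the constants $13$ and $17$ be lowered for this algorithm?
    \item Does a witness argument give an equally short proof of the logarithmic bound of \cite{Optimal}, for a suitable algorithm?
\end{itemize}

\end{document}
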